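# Self-consistent kernel estimates for incomplete data: Consistency, a dimension threshold and application to local FDR estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]^d$ is observed through a known mechanism, such as mixing with a known component, censoring or blurring. It is estimated by iterating a kernel estimate weighted by its own posterior probabilities. For the reflected Gaussian kernel with bandwidth $h$, we show that all fixed points of this iteration, and its iterates on average, obey a likelihood inequality. As a result, the fitted distribution of the data is consistent for every mechanism and every density when $h\to0$ and $nh^d\to\infty$.

Recovery of the hidden density depends on the dimension. Suppose that it is bounded above and below with finite Fisher information, and that $h\to0$ with $nh^{d+2}\ge\log^{d+1}n$. If $d\le2$, all fixed points converge to it in $L^1$ under every identifiable mechanism. If $d\ge3$, this statement fails for every bandwidth sequence tending to zero.

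Finally, for a mixture with one known component, a modified update estimates the proportion, the unknown density and the local FDR consistently in a single iteration scheme, assuming identifiability and some Sobolev smoothness.

Key words: EMS algorithm, Incomplete data, Local FDR, Mixture model, Self-consistency.

## 1 Introduction

We observe independent variables $Y_1,\dots,Y_n$ with density

$$g(y)=a\,Ap(y)+(1-a)\phi(y).\tag{1}$$

Here $p$ is the unknown density of a hidden variable $X\in[0,1]^d$, the known operator $A$ describes how $X$ is recorded, and $\phi$ is a known density. Three situations are of this form:

- multiple testing and contamination, where $A$ is the identity and $\phi$ is the null density;
- censored, grouped or missing data, where $a=1$ and $Y$ is a set containing $X$;
- deconvolution and tomography, where $a=1$ and $A$ is an integral operator.

With complete data one would use a kernel estimate of $p$. With incomplete data it is natural to take its conditional expectation given the observations. This expectation depends on $p$, so the estimate is defined as a fixed point. We ask whether such a *self-consistent* estimate is consistent.

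Self-consistency goes back to [Efron (1967)]. Without smoothing it does not imply consistency, even for the solution that maximizes the likelihood ([Maathuis and Wellner (2008)]).

When $A$ is the identity, [Robin *et al.* (2007)] proved that the smoothed equation has a unique solution, which the iteration reaches. They left two difficulties. The procedure had no justification by an optimality criterion, and updating $a$ along with the density introduces the degenerate solution $a=1$. Rates for non-iterated variants were later obtained by [Nguyen and Matias (2014a)] and [Chagny *et al.* (2022)].

When $a=1$, the iteration is the smoothed EM (EMS) algorithm of [Silverman *et al.* (1990)], applied to interval-censored data by [Braun *et al.* (2005)]. Fixed points exist ([Crucinio *et al.* (2023)]), and the iteration converges for large bandwidths ([Fan *et al.* (2011)]). [Nychka (1990)] related a modified version to penalized likelihood. [Eggermont and LaRiccia (1995)] obtained an exact criterion and a consistency theory by adding a nonlinear smoothing step, which changes the estimate. For the original linear smoothing, we know of no consistency theorem that covers general mechanisms; see also the survey of [Clason *et al.* (2018)].

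Section 2 gives such a theorem for the distribution of the data, with no condition on $A$ or $p$ and without requiring the iteration to converge. Section 3 shows that all fixed points recover a smooth positive $p$ under all identifiable mechanisms exactly when $d\le2$. Section 4 treats the simultaneous estimation of $a$, $p$ and the local FDR. Throughout, the domain is the cube, the kernel is the reflected Gaussian, and the bandwidth is deterministic.

## 2 Estimation of the observed density

### 2.1 Model and kernel estimate

A *mechanism* is any Markov kernel giving the law of a record $Y$ from $X\in\mathcal X=[0,1]^d$. Let $m$ be the law of $Y$, and $\nu_y$ the law of $X$ given $Y=y$, both computed for uniform $X$. When $X$ has density $f$, the record has density

$$Af(y)=\int f\,d\nu_y$$

with respect to $m$. The operator $A$ is positive, preserves integrals and satisfies $A1=1$. The mechanism is *identifiable* if $A$ is injective on $L^1$.

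Direct observation gives $\nu_y=\delta_y$. For coordinates that are censored or missing at random, $\nu_y$ is uniform on the values compatible with $y$, so the censoring law need not be known.

Let $\phi$ be a density with respect to $m$. The proportion $a\in(0,1]$ is known until Section 4. We write

$$g_f=aAf+(1-a)\phi,\qquad g=g_p,\qquad H^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2\,dm,$$

and $P_n$ denotes the average over the sample.

Functions on $\mathcal X$ are extended to $\mathbb R^d$ by reflection in the faces. For $0<h\le1$, let $K$ be convolution with $\mathcal N(0,h^2I)$. Thus $K=e^{\varepsilon\Delta}$, where $\varepsilon=h^2/2$ and $\Delta$ is the Neumann Laplacian. We denote by $e_\alpha$ the orthonormal cosine basis, with $-\Delta e_\alpha=\lambda_\alpha e_\alpha$.

We have $K=J^2$, where $J=e^{\varepsilon\Delta/2}$ has a symmetric Markov kernel $j$ satisfying

$$(\pi h^2)^{-d/2}e^{-|x-z|^2/h^2}\le j(x,z)\le Ch^{-d}.\tag{2}$$

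In Section 2, the positive constants $c$ and $C$ depend only on $d$.

The self-consistency equation is $f=\Psi(f)$, where

$$\Psi(f)=\frac{K(f\rho_f)}{\int f\,d\rho_f},\qquad \rho_f=\frac1n\sum_i\frac{\nu_{Y_i}}{g_f(Y_i)}.\tag{3}$$

For direct observation, $\Psi(f)$ is the kernel estimate with weights $af(Y_i)/g_f(Y_i)$. This is the map of [Robin *et al.* (2007)], with reflection at the boundary.

The map $\Psi$ is continuous and preserves the compact convex subset $\{K\mu:\mu\text{ a probability}\}$ of $C(\mathcal X)$. It therefore has a fixed point, by Schauder's theorem.

### 2.2 Estimation algorithm

**Algorithm 1.** Start from $f_0=1$, and compute $f_{\ell+1}=\Psi(f_\ell)$ for $\ell=0,\dots,L-1$.

A *run* is either this sequence or a constant sequence equal to a fixed point. We write $g_\ell=g_{f_\ell}$ and $\rho_\ell=\rho_{f_\ell}$. In both cases $f_\ell=Jw_\ell$, with positive continuous densities $w_\ell$ such that

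$$c_\ell\,w_{\ell+1}=J(f_\ell\rho_\ell),\qquad c_\ell=\int f_\ell\,d\rho_\ell.\tag{4}$$

For Algorithm 1 we have $w_0=1$. For a fixed point, $w_\ell$ does not depend on $\ell$.

The arithmetic mean over $\ell=0,\dots,L-1$ is denoted by $\operatorname{av}$, and we put $\bar g=\operatorname{av}g_\ell$. The corresponding geometric means are $\tilde f,\tilde g,\tilde w,\tilde c$.

### 2.3 A likelihood inequality

**Theorem 1** *Let $\psi\ge0$ satisfy $\int\psi^2=1$, and put $q=(J\psi)^2$. For any data and any run,*

$$P_n\big(g_q/\tilde g\big)\le e^{\delta},$$

*where $\delta=0$ for a fixed point and $\delta=L^{-1}\log\min(\|\psi\|_\infty^2,\|j\|_\infty)\ge0$ for Algorithm 1.*

**Proof of Theorem 1.** Put $\rho=n^{-1}\sum_i\nu_{Y_i}/\tilde g(Y_i)$. Apply Hölder's inequality to the $L$ functions $(x,i)\mapsto f_\ell(x)/g_\ell(Y_i)$ and the measure $n^{-1}j(x,z)\nu_{Y_i}(dx)$. By (4),

$$J(\tilde f\rho)\le\prod_\ell\{J(f_\ell\rho_\ell)\}^{1/L}=\tilde c\,\tilde w\,(w_L/w_0)^{1/L}.$$

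Multiply by $\psi^2/\tilde w$, integrate, and use the symmetry of $J$. With $Q=\tilde f\,J(\psi^2/\tilde w)$, this gives

$$\int Q\,d\rho\le\tilde c\int\psi^2(w_L/w_0)^{1/L}\le\tilde c\Big(\int\psi^2w_L/w_0\Big)^{1/L}\le\tilde c\,e^\delta.\tag{5}$$

For Algorithm 1, the last step uses $\int w_L=1$ and $w_L\le\|j\|_\infty$.

Next, $P_n\{(1-a)\phi/g_\ell\}=1-ac_\ell$. Hölder's inequality, followed by the inequality between geometric and arithmetic means, yields

$$P_n(g_Q/\tilde g)\le e^\delta\prod_\ell(ac_\ell)^{1/L}+\prod_\ell(1-ac_\ell)^{1/L}\le e^\delta.\tag{6}$$

Finally $\tilde f\ge J\tilde w$, again by Hölder's inequality. The Cauchy–Schwarz inequality then gives $Q\ge J\tilde w\cdot J(\psi^2/\tilde w)\ge q$. ■

**Link with maximum likelihood.** A density $f$ maximizes the likelihood exactly when $P_n(g_q/g_f)\le1$ for all densities $q$ ([Lindsay (1983)]). Every fixed point satisfies these conditions against all the functions $(J\psi)^2$, whose mass is at least $1-\varepsilon\int|\nabla\psi|^2$. It is thus a near maximizer of the likelihood against smooth competitors, while being itself a Gaussian mixture.

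For a fixed point, the argument is Schur's test for an operator with a positive eigenfunction. The term $\delta$ is analogous to the telescoping bound of [Csiszár and Tusnády (1984)] for the unsmoothed algorithm.

### 2.4 Consistency for every mechanism

Let $\eta_n=\log^{d+1}(2+nh^d)/(nh^d)$.

**Theorem 2** *Fix $t>0$ and a function $\psi$ as in Theorem 1. With probability at least $1-e^{-t}$, every run satisfies*

$$\operatorname{av}H^2(g_\ell,g)\le Cr,\qquad r=\|\sqrt p-\psi\|_2^2+\langle\psi,\psi-K\psi\rangle+\eta_n+\frac tn+\delta.$$

*The constant depends only on $d$, and not on the mechanism, $a$, $\phi$ or $p$.*

We use two lemmas, proved in the Appendix. Let $\mathcal G$ be the convex set of densities $bAK\mu+(1-b)\phi$, where $b\in[0,1]$ and $\mu$ is a probability. For $\gamma\ge0$, put

$$\zeta_\gamma=(g_q-\gamma)/(g_q+\gamma).$$

Bounded ratios of this kind are used by [van de Geer (2000)] and [Baraud and Birgé (2018)]. The first lemma is a variant of the entropy bounds of [Ghosal and van der Vaart (2001)].

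**Lemma 1** *For $0<\eta\le1/2$ there is a family of at most $\exp\{Ch^{-d}\log^{d+1}(1/\eta)\}$ functions $G$, each with $\int G\,dm\le1+C\eta$, such that every $\gamma\in\mathcal G$ lies everywhere below one of them.*

**Lemma 2** *With probability at least $1-e^{-t}$, for all $\gamma\in\mathcal G$,*

$$P_n\zeta_\gamma\ge cH^2(\gamma,g)-C(r-\delta).$$

**Proof of Theorem 2.** We may assume $r\le1$, and we work on the event of Lemma 2. Put $R=g_q/\bar g$ and $U=\tilde g/\bar g\in(0,1]$. Then

$$\frac RU-1=2\zeta_{\bar g}+\frac{(R-1)^2}{R+1}+R\Big(\frac1U-1\Big).\tag{7}$$

By Theorem 1, the sample mean of the left side is at most $e^\delta-1\le2\delta$. Since $\bar g\in\mathcal G$, we have $P_n\zeta_{\bar g}\ge-Cr$. The last two terms in (7) are nonnegative, so

$$P_n\zeta_{\bar g}\le\delta,\quad P_n(R/U)\ge1-Cr,\quad P_n(R<\tfrac12)\le Cr,\quad P_n\{R(U^{-1}-1)\}\le Cr.\tag{8}$$

It remains to pass from $\bar g$ to the individual iterates. Let $s_\ell=g_\ell/\bar g$, so that $\operatorname{av}s_\ell=1$ and $\zeta_{g_\ell}=2R/(R+s_\ell)-1$. Expanding at $s_\ell=1$ gives

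$$\operatorname{av}\zeta_{g_\ell}-\zeta_{\bar g}=\operatorname{av}\frac{2R(s_\ell-1)^2}{(R+1)^2(R+s_\ell)}\le\operatorname{av}\frac{2(s_\ell-1)^2}{1+s_\ell}\le4\operatorname{av}(\sqrt{s_\ell}-1)^2.$$

Since $\operatorname{av}\sqrt{s_\ell}\ge\sqrt U\ge U$, the right side is at most $8(1-U)$. Moreover,

$$1-U\le\mathbf 1\{R<\tfrac12\}+2R(U^{-1}-1).$$

Hence (8) implies $\operatorname{av}P_n\zeta_{g_\ell}\le Cr$. We conclude by applying Lemma 2 to each $g_\ell$. ■

For $0<\beta\le1$, we say that $p$ has *smoothness $\beta$* if $\sum_\alpha\lambda_\alpha^\beta\langle\sqrt p,e_\alpha\rangle^2<\infty$. Smoothness 1 means finite Fisher information.

**Corollary 1** *For every mechanism, the following statements hold almost surely. They hold uniformly over fixed points, and for Algorithm 1 under the stated condition on $L$.*

*(i) For every density $p$, if $h\to0$, $nh^d\to\infty$ and $L\to\infty$, then $\operatorname{av}H^2(g_\ell,g)\to0$.*

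*(ii) If $p$ has smoothness $\beta$, $h=(n^{-1}\log^{d+1}n)^{1/(2\beta+d)}$ and $L\ge h^{-2\beta}\log n$, then $\operatorname{av}H^2(g_\ell,g)=O(h^{2\beta})$.*

*(iii) Suppose that the mechanism reports $X$ as an exact value with probability $b(X)$, where $b>0$ almost everywhere. Under the conditions of (i), $\operatorname{av}\|f_\ell-p\|_1\to0$.*

**Proof.** Take $t=2\log n$ and use the Borel–Cantelli lemma. For (i), choose a bounded $\psi$ arbitrarily close to $\sqrt p$ in $L^2$, and note that $K\psi\to\psi$. For (ii), take $\psi=\sqrt p$ and use $1-e^{-x}\le x^\beta$. For (iii), we have $a\int b|f-p|\le\|g_f-g\|_1\le2H(g_f,g)$, and for every $s>0$,

$$\|f-p\|_1=2\int(p-f)_+\le\frac2s\int b|f-p|+2\int_{b<s}p.\qquad■$$

**Comparison with complete data.** The bandwidth conditions in (i) are those needed by the ordinary kernel estimate ([Devroye (1983)]). Up to the logarithm, (ii) is the classical minimax rate $n^{-2\beta/(2\beta+d)}$ for direct observation, so the power of $n$ cannot be improved uniformly over mechanisms. By convexity, all the bounds also hold for the averaged estimate $\operatorname{av}f_\ell$.

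## 3 Estimation of the hidden density

When $A$ has no continuous inverse, a good fit to the data does not imply a good estimate of $p$. We now ask whether the smoothing step supplies the missing regularization.

### 3.1 Dimensions one and two

The difficulty of the inverse problem is measured by

$$\Omega(s)=\sup\{\|u\|_1:\ \|u\|_{W^{1,1}}\le1,\ \|Au\|_{L^1(m)}\le s\}.$$

The unit ball of $W^{1,1}$ is relatively compact in $L^1$. Hence $\Omega(s)\to0$ as $s\to0$ for every identifiable mechanism.

**Theorem 3** *Let $d\le2$, and let $p$ have finite Fisher information and be bounded away from $0$ and $\infty$. Suppose that $h\to0$ and $nh^{d+2}\ge\log^{d+1}n$. For every identifiable mechanism, almost surely,*

$$\sup_{f=\Psi(f)}\|f-p\|_1=O\{h+\Omega(h)\}\longrightarrow0.$$

*If $L\ge h^{-2}$, Algorithm 1 also satisfies $\operatorname{av}\|f_\ell-p\|_1\to0$ almost surely.*

The proof measures the gap between $Q$ and $q$ in Theorem 1. Constants may now depend on $p$ and $a$.

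Take $\psi=\sqrt p$, and let $\Pi_x$ be the probability with density $z\mapsto j(x,z)\psi(z)/J\psi(x)$. For a positive continuous density $w$, put $\theta=\log(w/\psi)$ and

$$\Gamma_w(x)=\log\int e^\theta\,d\Pi_x-\int\theta\,d\Pi_x\ \ge0.$$

Divide $\mathcal X$ into equal cubes $B$ with side between $Dh$ and $2Dh$, where the constant $D\ge1$ is chosen below. Define

$$\mathcal E(w)=h^{d-2}\sum_B\min_{\bar B}\Gamma_w.$$

This is a discrete counterpart of $\int|\nabla\theta|^2$. The next lemma is proved in the Appendix.

**Lemma 3** *Let $d$ and $p$ be as in Theorem 3. If $\mathcal E(w)\le\Lambda$, there is a function $u$ with $\|u\|_{W^{1,1}}\le C_\Lambda$ and $\|Jw-u\|_1\le C_\Lambda h$. The constant depends only on $\Lambda$, $D$ and $p$.*

**Proof of Theorem 3.** With $t=2\log n$ we have $r\le Ch^2$. Almost surely, Theorem 2 and (8) apply for all large $n$.

We first bound the measure $\rho$ of Theorem 1 from below. Since $\inf p\le q\le\sup p$, we have $g_q\ge c$ and $g/g_q\ge c$. Also $1/\tilde g\ge R/g_q$, so (8) gives

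$$\rho(B)\ge\tfrac12P_n\{\nu_Y(B)/g_q(Y)\}-Ch^2,$$

where $C$ does not depend on $D$. The variables $\nu_{Y_i}(B)/g_q(Y_i)$ lie in $[0,C]$ and have mean at least $c|B|$. By Chernoff's inequality, their average exceeds $c|B|/2$ except with probability $e^{-c'n|B|}$. These probabilities are summable over $B$ and $n$.

Because $d\le2$, we have $|B|\ge D^dh^2$. For a large enough constant $D$, therefore, $\rho(B)\ge c|B|$ for all $B$ and all large $n$.

Next, put $\theta_\ell=\log(w_\ell/\psi)$. By definition and by Jensen's inequality,

$$f_\ell(x)=J\psi(x)\int e^{\theta_\ell}d\Pi_x,\qquad J(\psi^2/\tilde w)(x)\ge J\psi(x)\exp\Big(-\operatorname{av}\int\theta_\ell\,d\Pi_x\Big).$$

Consequently $Q\ge q\exp(\operatorname{av}\Gamma_{w_\ell})\ge q+q\operatorname{av}\Gamma_{w_\ell}$. From (6) and (8),

$$a\int q\operatorname{av}\Gamma_{w_\ell}\,d\rho\le e^\delta-P_n(R/U)\le Ch^2.$$

Combining this with the lower bound on $\rho(B)$ and with Theorem 2, we obtain

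$$\operatorname{av}\big\{\mathcal E(w_\ell)+h^{-2}H^2(g_\ell,g)\big\}\le C.\tag{9}$$

Consider an index $\ell$ for which the term in braces is at most $\Lambda$, and let $u$ be given by Lemma 3. Then $\|u-p\|_{W^{1,1}}\le C_\Lambda$ and

$$\|A(u-p)\|_1\le\|u-f_\ell\|_1+2H(g_\ell,g)/a\le C_\Lambda h.$$

It follows that $\|f_\ell-p\|_1\le C_\Lambda\{h+\Omega(h)\}$.

For a fixed point, (9) allows $\Lambda=C$. For Algorithm 1, the remaining indices form a fraction at most $C/\Lambda$, and each has error at most 2. Let $n\to\infty$ and then $\Lambda\to\infty$. ■

**Scope of the theorem.** Neither the statement nor the bandwidth involves the degree of ill-posedness. The result covers interval censoring, deconvolution with Gaussian errors and planar tomography whenever they are identifiable. We do not claim that the bound is optimal for each mechanism.

### 3.2 Dimension three and more

Inequality (9) controls the gradient of $\log f$, with a weight that does not grow with $f$. When $d\ge3$, a narrow spike can carry a large mass at almost no cost in this energy. The next theorem shows that such spikes do occur.

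Let $\mathcal C$ be the space of functions whose reflected extension is $C^\infty$.

**Theorem 4** *Let $d\ge3$ and $a=1$, and let $h_n$ be any bandwidth sequence tending to $0$. There are an identifiable mechanism and a density $p\in\mathcal C$ with $p\ge1/2$ such that, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{f=\Psi(f)}\|f-p\|_1=2.$$

The mechanism asks one binary question about each $X$. It draws an index $I\ge0$ with probabilities $b_i$, independently of $X$, and records $Y=(I,S)$, where

$$\Pr(S=\pm1\mid X=x,\ I=i)=\{1\pm v_i(x)\}/2.$$

Here $v_0=0$, $v_i\in\mathcal C$ and $|v_i|\le1/2$. Let $\hat b_i$ be the frequency of question $i$ in the sample, and $\hat\mu_i$ the mean answer to it.

For $v=(v_1,\dots,v_N)$ and $\omega\in\mathbb R^N$, let $f_\omega$ be the positive eigenfunction of $-\Delta-\omega\cdot v$ with integral 1. Its eigenvalue is the lowest one and is simple, so $f_\omega$ is real-analytic in $\omega$ ([Kato (1966)]). Put

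$$M(\omega)=\langle f_\omega,v\rangle\in\mathbb R^N,$$

and call $\omega$ *regular* if the derivative $M'(\omega)$ is invertible. The proofs of the next two lemmas are in the Appendix.

**Lemma 4** *Fix $v_1,\dots,v_N$, positive numbers $b_1,\dots,b_N$ and $\eta$, and a regular $\omega$. There is $\sigma>0$ with the following property. Suppose that $h\le\sigma$, that the sample contains no index above $N$, and that $\hat b_i\ge b_i/2$ and $|\hat\mu_i-M_i(\omega)|\le\sigma$ for $1\le i\le N$. Then $\Psi$ has a fixed point within $\eta$ of $f_\omega$ in $L^1$.*

**Lemma 5** *Let $d\ge3$, let $1,v_1,\dots,v_N$ be linearly independent, and let $p\in\mathcal C$ be a positive density. For all $k\ge1$ and $\eta>0$, one can find a further linearly independent question $v_{N+1}$, a density $p'\in\mathcal C$ and a regular $\omega\in\mathbb R^{N+1}$ such that*

$$\|p'-p\|_{C^k}\le\eta,\qquad M(\omega)=\langle p',v\rangle,\qquad\|f_\omega-p'\|_1\ge2-\eta.$$

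**Proof of Theorem 4.** Start from $p_0=1$, $\sigma_0=1/2$ and $n_0=0$. Stage $k\ge1$ has three steps.

1. Let $v_{2k-1}$ be a nonzero multiple, bounded by $1/2$, of the first cosine $e_\alpha$ outside the span of $1,v_1,\dots,v_{2k-2}$. Apply Lemma 5 to $p_{k-1}$ with $\eta=\sigma_{k-1}/2$. This gives $v_{2k}$, $p_k$ and $\omega_k$.

2. Put $b_{2k-1}=b_{2k}=\sigma_{k-1}/4$. Let $\sigma$ be given by Lemma 4 for $\omega_k$ and $\eta=2^{-k}$.

3. Choose $n_k>n_{k-1}$ so that $h_{n_k}\le\sigma$ and, with probability at least $1-2^{-k}$, a sample of size $n_k$ satisfies $\hat b_i\ge b_i/2$ and $|\hat\mu_i-\langle p,v_i\rangle|\le\sigma/2$ for $1\le i\le2k$. By Hoeffding's inequality, one choice works for every density $p$ and all later questions. Put $\sigma_k=\min(\sigma,\sigma_{k-1}/2,2^{-k}/n_k)$.

The sequence $p_k$ converges with all its derivatives to a density $p\in\mathcal C$. For every $k\ge0$,

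$$\|p-p_k\|_\infty\le\sigma_k,\qquad\sum_{i>2k}b_i\le\sigma_k.$$

In particular $p\ge1/2$, and we can give the remaining probability to $b_0$. The span of $1$ and the $v_i$ contains every cosine, so the mechanism is identifiable.

A sample of size $n_k$ contains an index above $2k$ with probability at most $2^{-k}$. The hypotheses of Lemma 4 therefore hold with probability at least $1-2^{1-k}$. When they do, some fixed point satisfies $\|f-p\|_1\ge2-3\cdot2^{-k}$. The Borel–Cantelli lemma completes the proof. ■

**What fails.** Theorem 4 exhibits bad solutions of the self-consistency equation. It does not say that all solutions are bad, or that Algorithm 1 reaches a bad one. When $nh_n^d\to\infty$, these solutions still fit the distribution of the data consistently, by Corollary 1.

## 4 Estimation of the proportion and of the local FDR

### 4.1 Simultaneous estimation of $a$ and $p$

We return to the mixture $g=ap+(1-a)\phi$ on $\mathcal X$, now with $a\in(0,1)$ unknown. The posterior probability is $\tau=ap/g$, and the local FDR is $1-\tau$. For identifiability, we take $a$ to be the smallest proportion compatible with $g$, as in [Patra and Sen (2016)]:

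$$\int_{p\le s\phi}\phi>0\quad\text{for every }s>0.\tag{10}$$

To avoid the degenerate solution $a=1$, we multiply the odds of the known component by $1+\kappa$ at each step, where $0<\kappa\le1$. [Stephens (2017)] uses a similar preference for the null in a likelihood with fixed components.

**Algorithm 2.** Start from $a_0=1/2$ and $f_0=1$. For $\ell=0,\dots,L-1$, compute

$$\begin{aligned}
&\text{mixture and weights:}&&g_\ell=a_\ell f_\ell+(1-a_\ell)\phi,\qquad\tau_\ell=a_\ell f_\ell/g_\ell,\\
&\text{density:}&&f_{\ell+1}=\textstyle\sum_i\tau_\ell(Y_i)K\delta_{Y_i}\big/\sum_i\tau_\ell(Y_i),\\
&\text{proportion:}&&a_{\ell+1}=P_n\tau_\ell/Z_\ell,\qquad Z_\ell=1+\kappa(1-P_n\tau_\ell).
\end{aligned}$$

Return $\hat a=\operatorname{av}a_\ell$, $\ \hat f=\operatorname{av}(a_\ell f_\ell)/\hat a$ and $\hat\tau=\hat a\hat f/\bar g$.

We measure the error by

$$\mathrm{Err}=|\hat a-a|+\|\hat f-p\|_1+\{P_n(\hat\tau-\tau)^2\}^{1/2}.$$

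The last term is the criterion used in the simulations of [Robin *et al.* (2007)].

**Theorem 5** *Let $d$ be arbitrary, let $p$ have smoothness $\beta\in(0,1]$ and satisfy (10), and let $L\ge n$.*

*(i) With $h=n^{-1/(d+2)}$ and $\kappa=1/\log n$, we have $\mathrm{Err}\to0$ almost surely.*

*(ii) Suppose that $\int_{p=0}\phi>0$. With $h=(n^{-1}\log^{d+1}n)^{1/(2\beta+d)}$ and $\kappa=h^\beta$, we have $\mathrm{Err}=O(h^\beta)$ almost surely.*

**Proof of Theorem 5.** Take $\psi=\sqrt p$ and $t=2\log n$, and define $g_q$ with the true $a$. Put $r'=r+L^{-1}+\kappa^2$. Then $r'=O(\kappa^2)$ in both cases.

Inequality (5) used only (4), so it remains valid. The update of the proportion gives

$$c_\ell=Z_\ell\frac{a_{\ell+1}}{a_\ell},\qquad P_n\frac{\phi}{g_\ell}=\frac{Z_\ell}{1+\kappa}\,\frac{1-a_{\ell+1}}{1-a_\ell},\qquad\frac{Z_\ell}{1+\kappa}=\frac1{1+\kappa a_{\ell+1}}.$$

If $\phi$ vanishes at all observations, the middle term is zero and its identity is not needed. Otherwise $0<a_\ell<1$ for all $\ell$. The ratios telescope, and the argument for (6) yields

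$$P_n(g_q/\bar g)\le2^{1/L}e^\delta(1+\kappa a)\prod_{\ell=1}^L(1+\kappa a_\ell)^{-1/L}\le1+\kappa(a-\hat a)+Cr'.$$

Now $\bar g\in\mathcal G$, and $R=g_q/\bar g$ satisfies $R-1=2\zeta_{\bar g}+(R-1)^2/(R+1)$. By Lemma 2, almost surely for large $n$,

$$cH^2(\bar g,g)+P_n\frac{(R-1)^2}{R+1}\le\kappa(a-\hat a)+C\kappa^2.\tag{11}$$

In particular, $\hat a\le a+C\kappa$ and $H(\bar g,g)\to0$.

Suppose that $\hat a\le a-s$ for some $s>0$. On the set $\{p\le s\phi/2\}$ we have $g\le(1-a+s/2)\phi$, while $\bar g\ge(1-a+s)\phi$. Hence

$$H^2(\bar g,g)\ge\frac{s^2}{16}\int_{p\le s\phi/2}\phi.$$

In case (i), this and (10) show that $\hat a\to a$. In case (ii), this and (11) give $c(a-\hat a)_+^2\le\kappa(a-\hat a)_++C\kappa^2$. Then $|\hat a-a|=O(\kappa)$, and the left side of (11) is $O(\kappa^2)$.

The claims for $\hat f$ follow from the identity $a(\hat f-p)=\bar g-g+(\hat a-a)(\phi-\hat f)$.

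For the posterior probabilities, put $\tau_q=aq/g_q$. Then $1-\hat\tau=(1-\tau_q)R(1-\hat a)/(1-a)$. Both $\hat\tau$ and $\tau_q$ lie in $[0,1]$, so

$$(\hat\tau-\tau_q)^2\le C(\hat a-a)^2+C\min\{1,(R-1)^2\}\le C(\hat a-a)^2+C\frac{(R-1)^2}{R+1}.$$

The sample mean of the right side is controlled by (11).

Finally, $(1-\tau)g=(1-\tau_q)g_q$ implies $|\sqrt{1-\tau}-\sqrt{1-\tau_q}|\sqrt g\le|\sqrt g-\sqrt{g_q}|$. Hence $\int(\tau-\tau_q)^2g\le4H^2(g,g_q)\le Cr$, by (12) in the Appendix. Bernstein's inequality for the fixed function $(\tau-\tau_q)^2\in[0,1]$ gives $P_n(\tau-\tau_q)^2=O(r)$ almost surely. ■

**Position of the two components.** The algorithm uses no information on where $p$ is small or zero. For $a$ alone, faster rates are available when $p$ vanishes on an interval ([Nguyen and Matias (2014b)]). The point of Theorem 5 is that the self-consistent iteration itself can estimate the proportion.

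### 4.2 False positive and negative rates

For a list of positives, the FDR is estimated by the mean of $1-\hat\tau(Y_i)$ over the list. The same mean computed with $\tau$ is the conditional expectation of the false discovery proportion given the data.

By the Cauchy–Schwarz inequality, the two means differ by at most $\mathrm{Err}/\sqrt s$ for every list of at least $sn$ observations. This holds simultaneously for all such lists, so it applies to lists selected with $\hat\tau$. The same bound holds for the false non-discovery rate when there are at least $sn$ negatives.

## References

[Baraud and Birgé (2018)] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

[Braun *et al.* (2005)] Braun, J., Duchesne, T. and Stafford, J. E. (2005). Local likelihood density estimation for interval censored data. *Canad. J. Statist.* **33** 39–60.

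[Chagny *et al.* (2022)] Chagny, G., Channarond, A., Hoang, V. H. and Roche, A. (2022). Adaptive nonparametric estimation of a component density in a two-class mixture model. *J. Statist. Plann. Inference.* **216** 51–69.

[Clason *et al.* (2018)] Clason, C., Kaltenbacher, B. and Resmerita, E. (2018). Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722.

[Crucinio *et al.* (2023)] Crucinio, F. R., Doucet, A. and Johansen, A. M. (2023). A particle method for solving Fredholm equations of the first kind. *J. Amer. Statist. Assoc.* **118** 937–947.

[Csiszár and Tusnády (1984)] Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions.* Suppl. **1** 205–237.

[Devroye (1983)] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

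[Efron (1967)] Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* **4** 831–853.

[Eggermont and LaRiccia (1995)] Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *Ann. Statist.* **23** 199–220.

[Fan *et al.* (2011)] Fan, C.-P. S., Stafford, J. and Brown, P. E. (2011). Local-EM and the EMS algorithm. *J. Comput. Graph. Statist.* **20** 750–766.

[Ghosal and van der Vaart (2001)] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[Kato (1966)] Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer.

[Lindsay (1983)] Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

[Maathuis and Wellner (2008)] Maathuis, M. H. and Wellner, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* **35** 83–103.

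[Nguyen and Matias (2014a)] Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. *ESAIM Probab. Statist.* **18** 584–612.

[Nguyen and Matias (2014b)] Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Statist.* **41** 1167–1194.

[Nychka (1990)] Nychka, D. (1990). Some properties of adding a smoothing step to the EM algorithm. *Statist. Probab. Lett.* **9** 187–193.

[Patra and Sen (2016)] Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Statist. Soc. B.* **78** 869–893.

[Robin *et al.* (2007)] Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric approach for mixture models: Application to local FDR estimation. Research Report 3, Statistics for Systems Biology Group.

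[Silverman *et al.* (1990)] Silverman, B. W., Jones, M. C., Wilson, J. D. and Nychka, D. W. (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. *J. R. Statist. Soc. B.* **52** 271–324.

[Stephens (2017)] Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics.* **18** 275–294.

[Trudinger (1967)] Trudinger, N. S. (1967). On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* **17** 473–483.

[van de Geer (2000)] van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

## Appendix

**Proof of Lemma 1.** Let $k$ be the $\mathcal N(0,h^2I)$ density. The function $K\mu$ is obtained by folding $k*\mu$ onto $\mathcal X$. Folding preserves order and integrals, so we first bound $k*\mu$ on $\mathbb R^d$.

Divide $\mathcal X$ into $N=\lceil1/h\rceil^d$ equal cubes $B$, with centres $x_B$. The generating function of the Hermite polynomials gives, at every point,

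$$k*\mu=\sum_{B,\alpha}\mu_{B\alpha}u_{B\alpha},\qquad\mu_{B\alpha}=\int_B\Big(\frac{z-x_B}h\Big)^\alpha\mu(dz),$$

where $u_{B\alpha}(x)=\mathrm{He}_\alpha\{(x-x_B)/h\}\,k(x-x_B)/\alpha!$. We have $\|u_{B\alpha}\|_1\le(\alpha!)^{-1/2}$ and $\sum_B|\mu_{B\alpha}|\le2^{-|\alpha|}$.

Round each $\mu_{B\alpha}$ towards zero to a multiple $\mu'_{B\alpha}$ of $\eta/N$, and put

$$F=\sum_{B,\alpha}\Big(\mu'_{B\alpha}u_{B\alpha}+\frac\eta N|u_{B\alpha}|\Big).$$

Then $F\ge k*\mu$ everywhere, and $\int F\le1+2\eta\sum_\alpha(\alpha!)^{-1/2}=1+C\eta$.

The number of points of $\mathbb Z^N$ with $\ell^1$ norm at most $Nx$ is at most $2^{N\min(x,1)}\binom{N+\lfloor Nx\rfloor}{N}$. Its logarithm is bounded by

$$N\{\min(x,1)\log2+\log(1+x)+x\log(1+1/x)\}\le CN\log(1+\sqrt x).$$

Apply this with $x=2^{-|\alpha|}/\eta$ and sum over $\alpha$. The number of possible functions $F$ is at most $\exp\{CN\log^{d+1}(1/\eta)\}$.

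Finally, fold $F$ onto $\mathcal X$ and take $G=(b'+\eta)AF+(1-b')\phi$, where $b'$ runs over the multiples of $\eta$ in $[0,1]$. ■

**Proof of Lemma 2.** Put $e=H(g,g_q)$. Minkowski's inequality in $L^2(\nu_y)$ gives $e\le\|\sqrt p-J\psi\|_2$. The spectrum of $J$ lies in $[0,1]$, so

$$\|\psi-J\psi\|_2^2\le1-\|J\psi\|_2^2=\langle\psi,\psi-K\psi\rangle.$$

Therefore

$$e^2+1-\int g_q\,dm\le C(r-\delta).\tag{12}$$

Let $G$ belong to the family of Lemma 1, with $\eta=1/(2+nh^d)$. Write $\zeta=\zeta_G$, $s=(g_q+G)/2$ and $W=\int s\zeta^2$. Then $W\ge H^2(g_q,G)/2$. Since $g_q=s+s\zeta$,

$$\mathbb E\zeta=\tfrac12\int(g_q-G)+W+\int(g-g_q)\zeta.$$

We have $g-g_q=(\sqrt g-\sqrt{g_q})^2+2\sqrt{g_q}(\sqrt g-\sqrt{g_q})$ and $|\zeta|\le1$. The last integral is thus at most $e^2+2e\sqrt{2W}\le5e^2+W/2$ in absolute value. Also $\mathbb E\zeta^2\le2e^2+4W$. By (12),

$$\mathbb E\zeta-\mathbb E\zeta^2/16\ge W/4-C(r-\delta).$$

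The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives

$$\mathbb E\exp(-\zeta/16)\le\exp\{-(\mathbb E\zeta-\mathbb E\zeta^2/16)/16\}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every $G$ in the family satisfies $P_n\zeta_G\ge W/4-C(r-\delta)$.

If $\gamma\in\mathcal G$ and $\gamma\le G$, then $\zeta_\gamma\ge\zeta_G$ and $H^2(\gamma,G)\le\int(G-\gamma)\le C\eta$. Hence $H^2(\gamma,g)\le3(C\eta+2W+e^2)$, and the result follows. ■

**Proof of Lemma 3.** Constants here depend on $\Lambda$, $D$ and $p$. Let $x_B$ minimize $\Gamma_w$ on $\bar B$, and put $e_B=\Gamma_w(x_B)$ and $\theta_B=\int\theta\,d\Pi_{x_B}$. Since $d\le2$,

$$\sum_Be_B\le\Lambda h^{2-d}\le\Lambda.$$

Let $\Phi(s)=e^s-1-s$. Then $\int\Phi(\theta-\theta_B)\,d\Pi_{x_B}=\exp(e_B)-1\le Ce_B$. By (2), the density of $\Pi_{x_B}$ is at least $ch^{-d}$ on the union $B^*$ of $B$ and the cubes touching it. Thus

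$$\int_{B^*}\Phi(\theta-\theta_B)\le Ch^de_B.\tag{13}$$

We use the elementary bounds $\Phi(s)\ge c\min(s^2,|s|)$ and $|s|+|e^s-1|\le C\{\Phi(s)+\sqrt{\Phi(s)}\}$.

If $B'$ touches $B$, then at each point of $B$ either $|\theta-\theta_B|$ or $|\theta-\theta_{B'}|$ is at least $|\theta_B-\theta_{B'}|/2$. As the $e_B$ are bounded, (13) gives

$$(\theta_B-\theta_{B'})^2\le C(e_B+e_{B'}),\qquad\int_B\big(|\theta-\theta_B|+|e^{\theta-\theta_B}-1|\big)\le Ch^d\sqrt{e_B}.\tag{14}$$

Let $\Theta$ be the piecewise multilinear function taking the value $\theta_B$ at the centre of $B$ and at its reflections. Let $e_B^*$ be the sum of the $e_{B'}$ over $B'\subset B^*$. On $B$,

$$|\Theta-\theta_B|+h|\nabla\Theta|\le C\sqrt{e_B^*}\le C.$$

Hence $\int|\nabla\Theta|^2\le Ch^{d-2}\sum_Be_B\le C$.

By (14) and Jensen's inequality, $\int_Be^\theta\ge ch^de^{\theta_B}$. So $\int e^\Theta\le C\int w/\psi\le C$, and therefore $\int\Theta\le C$. For $d\le2$, Trudinger's inequality ([Trudinger (1967)]; the Sobolev embedding suffices when $d=1$) gives

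$$\int\exp\Big\{2\Big(\Theta-\int\Theta\Big)\Big\}\le C\exp\Big(C\int|\nabla\Theta|^2\Big).$$

We conclude that $\|e^\Theta\|_2\le C$.

The function $u=\psi e^\Theta$ therefore satisfies $\|u\|_{W^{1,1}}\le C$, by the Cauchy–Schwarz inequality. Moreover,

$$\|w-u\|_1\le C\sum_Bh^de^{\theta_B}\sqrt{e_B^*}\le C\|e^\Theta\|_2\Big(\sum_Bh^de_B\Big)^{1/2}\le Ch.$$

Finally, $\|Jw-u\|_1\le\|w-u\|_1+Ch\|\nabla u\|_1\le Ch$. ■

**Proof of Lemma 4.** For a density $f$, write $\mu_i=\langle f,v_i\rangle$. Summing over the two answers to each question shows that $\rho_f$ has density

$$1+\sum_{i=1}^N\hat b_i\,\frac{\hat\mu_i-\mu_i}{1-\mu_i^2}\,(v_i-\mu_i).\tag{15}$$

Let $\xi$ range over a closed ball centred at $\omega$. For small $h$, the operator $f\mapsto K\{(1+\varepsilon\xi\cdot v)f\}$ has a positive continuous kernel. By the Perron–Jentzsch theorem it has a unique positive eigenfunction $f_{\xi,h}$ of integral 1, which is continuous in $\xi$.

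Put $\mu=\langle f_{\xi,h},v\rangle$. Integration shows that the eigenvalue is $1+\varepsilon\xi\cdot\mu$. Thus

$$f_{\xi,h}=K\{(1+\varepsilon V)f_{\xi,h}\},\qquad V=\frac{\xi\cdot(v-\mu)}{1+\varepsilon\xi\cdot\mu}.$$

Comparing with (15), we see that $f_{\xi,h}$ is a fixed point of $\Psi$ whenever $M^h(\xi)=\hat\mu$, where

$$M^h_i(\xi)=\mu_i+\frac{\varepsilon\xi_i(1-\mu_i^2)}{\hat b_i(1+\varepsilon\xi\cdot\mu)}.$$

We claim that $f_{\xi,h}\to f_\xi$ in $L^1$ as $h\to0$, uniformly on the ball. Take $h\to0$ and $\xi_h\to\xi$, and let $u=f_{\xi_h,h}/\|f_{\xi_h,h}\|_2$. Then

$$\varepsilon^{-1}(e^{\varepsilon\lambda_\alpha}-1)\langle u,e_\alpha\rangle=\langle Vu,e_\alpha\rangle.$$

The multiplier is at least $\lambda_\alpha$ and $V$ is uniformly bounded, so $\|\Delta u\|_2$ is bounded. Every subsequence thus has a further subsequence converging in $L^2$. The limit is a nonzero nonnegative eigenfunction of $-\Delta-\xi\cdot v$. It is not orthogonal to $f_\xi$, hence is a multiple of it. This proves the claim.

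It follows that $M^h\to M$ uniformly on the ball, and uniformly over $\hat b_i\ge b_i/2$.

Let $T=M'(\omega)^{-1}$. Choose the radius $s$ of the ball so small that, on the ball,

$$|\xi-\omega-T\{M(\xi)-M(\omega)\}|\le s/2,\qquad\|f_\xi-f_\omega\|_1\le\eta/2.$$

For small $\sigma$, the continuous map $\xi\mapsto\xi-T\{M^h(\xi)-\hat\mu\}$ sends the ball into itself, and $\|f_{\xi,h}-f_\xi\|_1\le\eta/2$ there. Brouwer's theorem provides a solution of $M^h(\xi)=\hat\mu$. ■

**Proof of Lemma 5.** Put $V=\Delta p/p$. If $V$ lies in the span of $1,v_1,\dots,v_N$, then $p=f_\omega$ for some $\omega\in\mathbb R^N$. As $\omega$ varies, the first $N+1$ nonconstant cosine coefficients of $f_\omega$ cover a null subset of $\mathbb R^{N+1}$. After an arbitrarily small change of these coefficients of $p$, we may therefore assume that $1,v_1,\dots,v_N,V$ are linearly independent.

Let $u_1,\dots,u_{N+1}\in\mathcal C$ have integral zero and be biorthogonal to $v_1,\dots,v_N,V$.

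*Spikes of small energy.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on the unit ball and compactly supported. Take the centres $x_B$ of a regular partition of $\mathcal X$. For small $s$, put

$$\theta(x)=(d+1)\log(1/s)\sum_B\chi\{(x-x_B)/s\},\qquad f=pe^\theta\Big/\int pe^\theta.$$

Keep the partition fixed and let $s\to0$. Since $d\ge3$,

$$\int|\nabla\theta|^2=O\{s^{d-2}\log^2(1/s)\}\to0.$$

The integral of $e^\theta$ is the same over each spike, and is at least $c/s$. So $f$ concentrates on the spikes and converges weakly to the probability proportional to $\sum_Bp(x_B)\delta_{x_B}$.

Refining the partition and taking a diagonal sequence, we obtain positive densities $f^l\propto pe^{\theta^l}$ in $\mathcal C$ with

$$\|\nabla\theta^l\|_2\to0,\qquad f^l\to p\text{ weakly},\qquad\|f^l-p\|_1\to2.$$

Put $V^l=\Delta f^l/f^l$. Then

$$V^l=V+2\nabla\log p\cdot\nabla\theta^l+\Delta\theta^l+|\nabla\theta^l|^2.$$

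After an integration by parts, $\langle u,V^l\rangle\to\langle u,V\rangle$ for every $u\in\mathcal C$.

*Matching the moments.* Let $p^l=p+\sum_{i\le N+1}t_iu_i$. For $i\le N$, take $t_i=\langle f^l-p,v_i\rangle$, which tends to 0. Choose $t_{N+1}$ so that $\langle p^l,V^l\rangle=0$. This is possible for large $l$, and $t_{N+1}\to0$, because

$$\langle u_{N+1},V^l\rangle\to1,\qquad\langle p,V^l\rangle\to\int\Delta p=0.$$

Thus $p^l\to p$ in $C^k$. Since $\langle f^l,V^l\rangle=\int\Delta f^l=0$, the densities $p^l$ and $f^l$ have the same moments against $v_1,\dots,v_N,V^l$.

Fix a large $l$, and put $v_{N+1}=-bV^l$, with $b>0$ so small that $|v_{N+1}|\le1/2$. This function lies outside the span of $1,v_1,\dots,v_N$, because $\langle u_{N+1},V^l\rangle\ne0$. For $\omega^0=(0,\dots,0,1/b)$ we have

$$f_{\omega^0}=f^l,\qquad M(\omega^0)=\langle p^l,v\rangle.$$

*Regularity.* Put $v_i^\circ=v_i-\int v_i$. First-order perturbation at $\omega=0$ gives

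$$M'(0)_{ii'}=\langle v_i^\circ,(-\Delta)^{-1}v_{i'}^\circ\rangle,$$

which is a positive definite matrix. The analytic function $\det M'$ is therefore not identically zero, and regular points are dense.

Take a regular $\omega$ close to $\omega^0$. By linear independence, the small change from $M(\omega^0)$ to $M(\omega)$ can be matched by adding to $p^l$ a small combination of the $v_i^\circ$. The resulting density $p'$ has the required properties. ■
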